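# Baseline Null Leakage: Sharp Dimension-Free Laws for What an Unchanged Model Leaks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A null space computed from $n$ activations need not be silent on fresh ones, even if the model has not changed. We study this **baseline leak** $L_n$, the expected squared distance of a fresh activation from the span of the sample. For orthonormal activations it is the classical missing mass. For independent samples from an arbitrary law on the unit ball, in any dimension, we prove: (i) a determinantal inequality for the spectrum of the leak (Thm. 1); (ii) that the largest possible variance of $L_n$ is $(1+o(1))\log^2 n/(16n)$, with sharp tail exponent $2n\varepsilon^2/\log^2(1/\varepsilon)$ (Thm. 2); (iii) that a leave-one-out statistic nevertheless estimates $L_n$ with worst-case risk $(0.608\ldots+o(1))/n$, exactly that of the classical Good–Turing estimator (Thm. 3); and (iv) that its error is sub-Gaussian at scale $n^{-1/2}$ (Thm. 4). Consequently, thresholds for null-space drift alarms that are fixed in advance lose a factor $\log n$ in the worst case, while thresholds computed from the activation matrix do not.

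## 1 Introduction

Zero-Direction Probing, proposed by Pandey [1], computes the right null space of a matrix of base-model activations and reads energy in that space as evidence of drift. Alarm levels are set a priori from a Gaussian surrogate. On the inputs that built the matrix, the base model has no energy in the null space. On other inputs it usually has some, and the amount depends on which inputs were sampled. We ask:

> *How predictable is the leak of an **unchanged** model into its own empirical null space, and can the activation matrix itself tell us how large it is?*

If every activation is a standard basis vector, the leak is the total probability of the unseen basis vectors. This *missing mass* fluctuates by $O(n^{-1/2})$, and the Good–Turing formula estimates it to the same accuracy. We show that for general vectors the first statement fails by exactly a logarithm, while the second survives with the same constant.

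**Setting and scope.** We fix one layer and assume only that activations are independent, identically distributed and bounded. No eigengap, spectral decay or Gaussian model is needed, and no bound depends on the width $d$.

**Contributions.**

1. **Spectrum of the leak.** A determinantal supermartingale gives joint exponential control of all the variances left in the null space (Thm. 1).
2. **Sharp fluctuation law.** We determine the worst-case variance and moderate-deviation exponent of the leak, including their constants (Thm. 2).
3. **Self-calibration.** The mean squared distance of each row from the span of the others estimates the leak at the classical Good–Turing risk (Thm. 3), with sub-Gaussian tails that improve when the leak is small (Thm. 4).
4. **Thresholds.** We obtain a distribution-free alarm, and a drift that it detects but that every deterministic threshold on the same score misses (Cor. 2).

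**Limitations and outlook.** We treat exact kernels rather than truncated singular value decompositions. Independence corresponds to taking one token from each of $n$ independent prompts. The extremal laws depend on $n$ and produce ill-conditioned matrices; we do not claim that trained models realise them.

**Organisation.** Section 3 defines the probes. Sections 4.1–4.4 prove the four theorems, and Section 4.5 derives thresholds. Two auxiliary proofs are in Appendix A.

## 2 Related Work

**Null-space probes.** The scores NVL and SNL, and the aim of thresholds that need no calibration, come from [1]. We use none of its theorems.

**Missing mass.** The estimator is due to Good and Turing [2], and its exponential bounds to McAllester and Schapire [3]. Each tail of the missing mass about its mean is at most $e^{-n\varepsilon^2}$ [4]; variance-sensitive bounds appear in [5]. The constant $0.608\ldots$ for discrete distributions was identified in [6, 7]. These arguments use occupancy counts, which general vectors do not have.

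**Geometric extensions.** Maurer [8] studies missing mass in metric spaces, and Chatterjee, Diaconis and Holmes [9] study general random sets. Both prove mean-square bounds for leave-one-out estimates, and both observe that such an estimate can track a target that is not concentrated.

**Subspace learning.** $L_n$ is the reconstruction error of the empirical span, and also the normalised trace error of Nyström approximation with independently sampled columns. Its size is studied in [10, 11, 12]. The closest result is that of Rudi, Canas and Rosasco [10], who bound the largest residual variance by $O(\log n/n)$. With the Efron–Stein inequality, their bound would give $\operatorname{Var}L_n=O(\log^2n/n)$. Theorem 2 shows that the logarithms are necessary, and finds the constant and the tail exponent.

**Leave-one-out estimates.** Epperly and Tropp [13] use the same leave-one-out statistic for the randomised SVD and prove it unbiased for the error with one sample fewer. General exponential bounds assume uniform stability [14], or smoothness and a log-Sobolev inequality [15]. These do not apply here, since one row can move a residual from $1$ to $0$.

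To our knowledge, neither the worst-case fluctuations of $L_n$ nor a distribution-free sub-Gaussian bound at scale $n^{-1/2}$ for its estimation were previously known.

## 3 Baseline-Leak Framework

Let $H_n\in\mathbb R^{n\times d}$ have rows $h_1,\dots,h_n$, drawn from a law $\mu$ with second moment $\Sigma=\mathbb E\,hh^\top$. Let $V_0$ and $U_0$ be orthonormal bases of $\ker H_n$ and $\ker H_n^\top$, and put $P_n=V_0V_0^\top$, with $P_0=I$. A superscript $(i)$ means that row $i$ has been deleted. Write $\mathbf e_i$ for the standard basis vectors, and let
$$u_i:=\|P_n^{(i)}h_i\|^2$$
be the squared distance of row $i$ from the span of the others.

**Lemma 1** (Left-null formula). *If $U_0^\top\mathbf e_i\ne0$ then $u_i=0$. Otherwise $u_i=1/[(H_nH_n^\top)^\dagger]_{ii}$.*

*Proof.* The number $\sqrt{u_i}$ is the maximum of $\langle h_i,v\rangle$ over vectors $\|v\|\le1$ orthogonal to the other rows. It is positive exactly when $H_nv=\mathbf e_i$ is solvable, that is, when $U_0^\top\mathbf e_i=0$. It is then the reciprocal of the least norm of a solution, namely $1/\|H_n^\dagger\mathbf e_i\|$. □

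### 3.1 Probes

**NVL (Null-Variance Leak).** For a matrix $\widehat H$ of $m$ test activations, $\mathrm{NVL}=\|\widehat HV_0\|_F^2$, as in [1]. If the test rows have unit norm, $\mathrm{NVL}/m$ is the score SNL of [1].

**Baseline leak.** Define
$$A_n:=P_n\Sigma P_n,\qquad L_n:=\operatorname{tr}A_n .$$
For fresh rows from the unchanged model, $L_n=\mathbb E[\mathrm{NVL}/m\mid H_n]$.

**Good–Turing leak.** Define
$$S_n:=\sum_{i=1}^nu_i,\qquad G_n:=S_n/n .$$
If $\mu$ is supported on an orthonormal set, $L_n$ is the missing mass and $G_n$ is the fraction of rows that occur exactly once.

**Algorithm 1** Self-Calibrated Null Alarm

**Require:** reference matrix $H_n$; test matrix $\widehat H$ with $m$ rows; level $\alpha\in(0,1)$

1. Compute $V_0$, $U_0$ and $(H_nH_n^\top)^\dagger$ from one SVD of $H_n$.
2. Compute $G_n$ by Lemma 1.
3. Raise an alarm if $\displaystyle \frac{\mathrm{NVL}}m>G_n+\sqrt{\frac{21\log(12/\alpha)}n}+\sqrt{\frac{\log(2/\alpha)}{2m}}$.

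## 4 Theoretical Analysis

### 4.0 Notation and Standing Assumptions

**A1 (Sampling).** The rows $h_1,h_2,\dots$ are independent with law $\mu$.

**A2 (Normalisation).** $\|h_i\|\le1$ almost surely.

**A3 (Only for §4.5).** The test rows are i.i.d., have norm at most one, and are independent of $H_n$.

**Notation.** Suprema over $\mu$ range over all dimensions and all laws satisfying A2. We write $\mathcal F_t$ for the σ-field of the first $t$ rows and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. The $k$th elementary symmetric polynomial of a vector, or of the eigenvalues of a matrix, is $\sigma_k$. Put $\bar x=x/\|x\|$ and $\bar0=0$.

**One-row update.** Given $\mathcal F_t$, the vector $x=P_th_{t+1}$ has norm at most one and second moment $A_t$. Moreover
$$P_{t+1}=P_t-\bar x\bar x^\top,\qquad A_{t+1}=QA_tQ,\qquad Q:=I-\bar x\bar x^\top. \tag{1}$$
If $B\succeq0$ and $\varphi$ is convex on $[0,\infty)$ with $\varphi(0)=0$, then
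$$\operatorname{tr}\varphi(QBQ)\le\operatorname{tr}\varphi(B)-\bar x^\top\varphi(B)\bar x. \tag{2}$$
To see this, sum Jensen's inequality $\varphi(v^\top Bv)\le v^\top\varphi(B)v$ over an orthonormal basis of $\operatorname{im}Q$ that diagonalises $QBQ$.

### 4.1 Leak–Spectrum Theorem

For $0<p<1$ let $g_p(y):=\log\bigl(1+p(e^y-1)\bigr)$. This function is convex and increasing, and $g_p(0)=0$. The next proof is in the spirit of trace-exponential supermartingales [16]. Using a determinant in place of a trace controls many eigenvalues at once.

**Theorem 1** (Leak–Spectrum). *For all $n\ge0$ and $0<p<1$,*
$$\mathbb E\operatorname{tr}\bigl(A_ne^{nA_n}\bigr)\le1, \tag{3}$$
$$\mathbb E\det\bigl(I+p(e^{nA_n}-I)\bigr)=\mathbb E\,e^{\operatorname{tr}g_p(nA_n)}\le(1-p)^{-n}. \tag{4}$$

*Proof.* Condition on $\mathcal F_t$, write $A=A_t$, and use (1).

Apply (2) with $\varphi(a)=ae^{(t+1)a}$. Since $\bar x^\top\varphi(A)\bar x\ge x^\top\varphi(A)x$,
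$$\mathbb E[\operatorname{tr}\varphi(A_{t+1})\mid\mathcal F_t]\le\operatorname{tr}\bigl(\varphi(A)(I-A)\bigr)\le\operatorname{tr}(Ae^{tA}).$$
As $\operatorname{tr}A_0\le1$, induction gives (3).

For (4), put $g=g_p$ and $B=(t+1)A$, and note that $(1-p)e^{-g}=1-g'$. If $x\neq0$, Jensen's inequality gives
$$(1-p)e^{-\bar x^\top g(B)\bar x}\le1-\bar x^\top g'(B)\bar x\le1-x^\top g'(B)x .$$
The inequality between the outer terms also holds for $x=0$. Combining it with (2),
$$\begin{aligned}
(1-p)\,\mathbb E\bigl[e^{\operatorname{tr}g((t+1)A_{t+1})}\mid\mathcal F_t\bigr]
&\le e^{\operatorname{tr}g(B)}\bigl(1-\operatorname{tr}(Ag'(B))\bigr)\\
&\le e^{\operatorname{tr}(g(B)-Ag'(B))}\le e^{\operatorname{tr}g(tA)} .
\end{aligned}$$
The last step is convexity of $g$, applied to each eigenvalue of $A$. Induction finishes the proof. □

**Corollary 1** (Spectral excess). *Let $r>0$, $s=\log(1+1/r)$ and $R=\sum_j(\lambda_j(A_n)-s/n)_+$. Then*
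$$\mathbb ER\le r,\qquad\Pr(R\ge2r)\le e^{-nr},\qquad\|R\|_{L^2}\le r+\sqrt2/n .$$
*In particular, $\|\lambda_1(A_n)\|_{L^2}\le(\log(n+1)+3)/n$.*

*Proof.* Take $p=e^{-s}$. Then $g_p(y)\ge(y-s)_+$ for $y\ge0$, so (4) gives $\mathbb Ee^{nR}\le(1+r)^n\le e^{nr}$. Hence $\mathbb ER\le r$ and $\Pr(R\ge r+z/n)\le e^{-z}$ for $z\ge0$. The displayed bounds follow. For the last claim take $r=1/n$ and use $\lambda_1(A_n)\le s/n+R$. □

### 4.2 Leak–Fluctuation Theorem

**Theorem 2** (Leak–Fluctuation).

*(i) For every $\mu$, every $n\ge1$ and all $r,t>0$,*
$$\operatorname{Var}L_n\le\frac{\bigl(\log(1+\sqrt n)+5\bigr)^2}{4n},$$
$$\Pr\bigl(|L_n-\mathbb EL_n|\ge t+2r\bigr)\le2\exp\Bigl(-\frac{2nt^2}{\log^2(1+1/r)}\Bigr)+e^{-nr}.$$

*(ii) As $n\to\infty$,*
$$\sup_\mu\operatorname{Var}L_n=(1+o(1))\frac{\log^2n}{16\,n}.$$

*(iii) If $\varepsilon=\varepsilon_n\to0$ and $n\varepsilon^2/\log^2(1/\varepsilon)\to\infty$, then for either sign*
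$$\sup_\mu\Pr\bigl(\pm(L_n-\mathbb EL_n)\ge\varepsilon\bigr)=\exp\Bigl(-(2+o(1))\frac{n\varepsilon^2}{\log^2(1/\varepsilon)}\Bigr).$$

*Parts (ii) and (iii) remain true if $\mu$ is restricted to unit vectors in $\mathbb R^n$.*

The lower bounds use the following construction, proved in Appendix A.1.

**Lemma 2** (Extremal laws). *Fix $\gamma\in(0,1)$ and let $n^{-1/2}\le\varepsilon=\varepsilon_n\to0$. For large $n$ there are a law on the unit sphere in dimension $(\frac12+o(1))n$ and numbers $q,\nu,c$ with*
$$nq\sim(1-\gamma)\log(1/\varepsilon),\qquad q\nu\sim\tfrac12\varepsilon^{1-\gamma},\qquad c\sim\nu/2,$$
*such that*
$$L_n=q\,(c-T+W).$$
*Here $T+n/2$ is $\mathrm{Bin}(n,\frac12)$, $\mathbb EW^2=o(n)$, and $\mathbb E[W^2\mid T]=o(n+T^2)$ uniformly on $|T|\le\nu/3$.*

*Proof of Theorem 2.* **Step 1: Clip the spectrum.** With $s$ and $R$ as in Corollary 1, write
$$L_n=\widetilde L+R,\qquad\widetilde L=\sum_j\min\{\lambda_j(A_n),s/n\}.$$
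By (1) and Cauchy interlacing, $\lambda_{j+1}(A_n^{(i)})\le\lambda_j(A_n)\le\lambda_j(A_n^{(i)})$, where $\lambda_{d+1}:=0$. Therefore
$$\widetilde L^{(i)}-s/n\le\widetilde L\le\widetilde L^{(i)} .$$
Replacing one row thus changes $\widetilde L$ by at most $s/n$. The bounded-differences inequalities [17, Cor. 3.2 and Thm. 6.2] give
$$\operatorname{Var}\widetilde L\le\frac{s^2}{4n},\qquad\Pr(|\widetilde L-\mathbb E\widetilde L|\ge t)\le2e^{-2nt^2/s^2}.$$

**Step 2: Upper bounds.** When $R<2r$ we have $|R-\mathbb ER|<2r$, which proves the tail bound in (i). Also
$$\sqrt{\operatorname{Var}L_n}\le\frac s{2\sqrt n}+r+\frac{\sqrt2}n .$$
Taking $r=n^{-1/2}$ proves the variance bound in (i), and hence the upper bound in (ii).

For (iii), take $r=\gamma\varepsilon$ and $t=(1-2\gamma)\varepsilon$ with small fixed $\gamma$. Then $s\sim\log(1/\varepsilon)$, and $e^{-nr}$ is negligible beside the first term. Let $\gamma\downarrow0$.

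**Step 3: Lower bound on the variance.** Apply Lemma 2 with $\varepsilon=n^{-1/2}$. Then
$$\operatorname{Var}L_n\sim\frac{q^2n}4\sim(1-\gamma)^2\frac{\log^2n}{16n}.$$
Let $\gamma\downarrow0$.

**Step 4: Lower bound on the tails.** The hypotheses of (iii) imply $\varepsilon\ge n^{-1/2}$ for large $n$, so Lemma 2 applies. Put $a=\varepsilon/q$. Then $\sqrt n\ll a\ll\min\{\nu,n\}$. By Stirling's formula, the event
$$(1+\gamma)a\le\mp T\le(1+\gamma)a+\sqrt n$$
has probability $\exp\bigl(-(2+o(1))(1+\gamma)^2a^2/n\bigr)$. Conditionally on it, Chebyshev's inequality gives $|W-\mathbb EW|\le\gamma a$ with probability $1-o(1)$. In that case $\pm(L_n-\mathbb EL_n)\ge qa=\varepsilon$. Finally,
$$\frac{a^2}n\sim\frac{n\varepsilon^2}{(1-\gamma)^2\log^2(1/\varepsilon)} .$$
Let $\gamma\downarrow0$. □

**Interpretation.** Among orthonormal activations, a row removes a null direction only by lying in it. A general row can remove a null direction while carrying almost no energy there. The number of such rows can have standard deviation $\sqrt n/2$, and about $\sqrt n$ unseen directions can each have variance close to $\log n/(2n)$. The product is the standard deviation in (ii).

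### 4.3 Good–Turing Risk

Let $v(z)=z\bigl(1-z+\log(1/z)\bigr)$ and $v_*=\max_{0<z\le1}v(z)=0.6080\ldots$

**Theorem 3** (Sharp risk). *As $n\to\infty$,*
$$\sup_\mu\mathbb E(G_n-L_n)^2=\frac{v_*+o(1)}n .$$

*Proof.* We use the standard leave-two-out expansion (cf. [8, 9]). All error terms in Steps 1–3 are uniform in $\mu$.

**Step 1: Centre the residuals.** Put $\xi_i=u_i-L_n^{(i)}$ and $z_t=\mathbb EL_t$. By (1), $0\le L_n^{(i)}-L_n\le\lambda_1(A_n^{(i)})$. Corollary 1 then gives
$$\Bigl\|G_n-L_n-\frac1n\sum_i\xi_i\Bigr\|_{L^2}=O\Bigl(\frac{\log n}n\Bigr),\qquad z_{n-2}-z_{n-1}=O\Bigl(\frac{\log n}n\Bigr).$$
Given the other rows, $u_1\in[0,1]$ has mean $L_n^{(1)}$. Hence $\mathbb E\xi_1^2\le z_{n-1}(1-z_{n-1})$.

**Step 2: Cross terms.** Condition on $h_3,\dots,h_n$, and let $P,A,L$ refer to these rows. Put $x=Ph_1$ and $y=Ph_2$. By (1),
$$\xi_1=(\|x\|^2-L)-\bigl(\langle x,\bar y\rangle^2-\bar y^\top A\bar y\bigr),$$
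and $\xi_2$ is obtained by exchanging $x$ and $y$. Each bracket in $\xi_1$ has mean zero in $x$ for fixed $y$, and symmetrically for $\xi_2$. Only the product of the two second brackets therefore contributes to $\mathbb E\xi_1\xi_2$. Dropping its nonpositive terms,
$$\mathbb E[\xi_1\xi_2\mid h_3,\dots,h_n]\le\mathbb E_{x,y}\bigl[\langle x,y\rangle^2\langle\bar x,\bar y\rangle^2\bigr]+\lambda_1(A)^2\le\operatorname{tr}A^2+\lambda_1(A)^2 .$$

**Step 3: Use the spectrum.** If $z_t>0$, the map $\varphi\mapsto\mathbb E\operatorname{tr}(A_t\varphi(A_t))/z_t$ is integration against a probability measure. Jensen's inequality and (3) give
$$t\,\mathbb E\operatorname{tr}A_t^2\le z_t\log(1/z_t).$$
If $z_t=0$, both sides vanish. Taking $t=n-2$ and combining the steps,
$$n\,\mathbb E\Bigl(\frac1n\sum_i\xi_i\Bigr)^2=\mathbb E\xi_1^2+(n-1)\mathbb E\xi_1\xi_2\le v(z_{n-2})+o(1).$$
This proves the upper bound.

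**Step 4: Sharpness.** For the uniform law on $(\kappa+o(1))n$ symbols, the classical Good–Turing risk is $(v(e^{-1/\kappa})+o(1))/n$ [6, Eq. (15)]. Identify the symbols with basis vectors and optimise over $\kappa$. □

*Remark 1.* The order $1/n$ is optimal for all estimators, since the minimax risk is at least $(\frac14+o(1))/n$ already for discrete distributions [6, Thm. 11].

### 4.4 Self-Calibration Theorem

The classical exponential bounds compare both $G_n$ and $L_n$ with their means. By Theorem 2, that route must lose a logarithm here. We compare the two quantities directly, through moments of their ratio. Put $w(b)=b\log(8/b)$.

**Theorem 4** (Self-Calibration). *For every $\mu$, every $n\ge1$ and all $0<\varepsilon\le b\le1$,*
$$\Pr(L_n-G_n\ge\varepsilon,\ L_n\le b)\le6\exp\Bigl(-\frac{n\varepsilon^2}{10\,w(b)}\Bigr), \tag{5}$$
$$\Pr(G_n-L_n\ge\varepsilon,\ L_n\le b)\le6\exp\Bigl(-\frac{n\varepsilon^2}{48\,w(b)}\Bigr). \tag{6}$$
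*In particular, taking $b=1$, the two tails are at most $6e^{-n\varepsilon^2/21}$ and $6e^{-n\varepsilon^2/100}$.*

We need three lemmas. Write $\rho_t=\|P_{t-1}h_t\|^2$. The case $\beta=0$ of the first is the normalising identity of volume sampling [18].

**Lemma 3** (Tilted volume). *For $\beta\ge0$,*
$$\mathbb E\bigl[\rho_{t+1}\cdots\rho_{t+k}\,e^{\beta(L_t-L_{t+k})}\mid\mathcal F_t\bigr]\le k!\,\sigma_k(A_te^{\beta A_t}),$$
*with equality when $\beta=0$.*

*Proof.* Let $X$ have columns $P_th_{t+1},\dots,P_th_{t+k}$. By Gram–Schmidt, $\rho_{t+1}\cdots\rho_{t+k}=\det(X^\top X)$. If this is nonzero, choose an orthonormal basis $v_1,\dots,v_k$ of $\operatorname{im}X$ that diagonalises the compression of $e^{\beta A_t}$. Since $L_t-L_{t+k}=\sum_iv_i^\top A_tv_i$, Jensen's inequality gives
$$\det(X^\top e^{\beta A_t}X)=\det(X^\top X)\prod_iv_i^\top e^{\beta A_t}v_i\ge\det(X^\top X)\,e^{\beta(L_t-L_{t+k})}.$$

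Now let $Y$ have $k$ i.i.d. columns with second moment $C$. For a set $J$ of $k$ rows, expanding both determinants gives $\mathbb E(\det Y_J)^2=k!\det C_{JJ}$. By Cauchy–Binet, $\mathbb E\det(Y^\top Y)=k!\,\sigma_k(C)$. Apply this to $Y=e^{\beta A_t/2}X$. □

**Lemma 4** (Exchange). *For $k\ge1$,*
$$\mathbb E\,\frac{k!\,\sigma_k(nA_n)}{(S_n+1)\cdots(S_n+k)}\le1. \tag{7}$$
*If $k\le n$ and $F\ge0$ is a symmetric function of $h_1,\dots,h_n$, then*
$$\mathbb E\Bigl[F\prod_{j=0}^{k-1}(S_n-j)_+\Bigr]\le n^k\,\mathbb E[F\rho_{n-k+1}\cdots\rho_n]. \tag{8}$$

*Proof.* Adding a row cannot increase an earlier leave-one-out residual, and the new residual is $\rho_t\le1$. Thus $\rho_t\le S_t\le S_{t-1}+1$. Also, by exchangeability,
$$\mathbb E[S_t\Phi]=t\,\mathbb E[\rho_t\Phi] \tag{9}$$
whenever $\Phi\ge0$ is symmetric in the first $t$ rows. The variable $\Phi$ may depend on later rows.

For (7), put $\Pi_t=\prod_{i=t}^{n+k}i\rho_i/S_i$, with $0/0=0$ and $\Pi_{n+k+1}=1$. Since $\Pi_{t+1}$ is symmetric in the first $t$ rows, (9) gives
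$$\mathbb E\Pi_t=\mathbb E[\mathbf 1\{S_t>0\}\Pi_{t+1}]\le\mathbb E\Pi_{t+1}.$$
So $\mathbb E\Pi_{n+1}\le1$. Moreover $\Pi_{n+1}\ge\prod_{j=1}^kn\rho_{n+j}/(S_n+j)$. Condition on $\mathcal F_n$ and use Lemma 3 with $\beta=0$.

For (8), treat $j=0,\dots,k-1$ in turn. Bound the factor $(S_n-j)_+$ by $S_{n-j}$. All other factors present at that stage are symmetric in the first $n-j$ rows, so (9) replaces $S_{n-j}$ by $(n-j)\rho_{n-j}$. □

The first inequality below is a form of the Moon–Moser inequality [19]. Both are proved in Appendix A.2.

**Lemma 5** (Symmetric polynomials). *Let $y,z$ be nonnegative vectors and $M=\sum_iy_i$. If $M>0$ and $\sum_iy_i^2\le aM$, then*
$$k!\,\sigma_k(y)\ge\prod_{j=0}^{k-1}(M-ja)_+ . \tag{10}$$
*If $M'\ge M$ and $M'>0$, then*
$$k!\,\sigma_k(y+z)\le(M')^k\prod_i(1+kz_i/M'). \tag{11}$$

*Proof of Theorem 4.* Put $\Lambda=\log(8/b)>2$. We use the elementary bounds $ye^{y/2}\le e^y-1$ for $y\ge0$ and $\log(1+z)\ge z\log2$ for $0\le z\le1$.

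**Step 1: A spectral event.** Let $p=\varepsilon/8$ and $\mathcal E=\{\operatorname{tr}g_p(nA_n)\le2np\}$. Since $-\log(1-p)\le1.07p$, (4) gives
$$\Pr(\mathcal E^c)\le e^{-n\varepsilon/10}.$$
Put $y_i=\min\{n\lambda_i(A_n),\log(1/p)\}$ and $M=\sum_iy_i$. The number $g_p(n\lambda_i(A_n))$ is at least $n\lambda_i(A_n)-y_i$, and at least $p(e^{y_i}-1)\log2$. Hence, on $\mathcal E$,
$$M\ge nL_n-n\varepsilon/4,\qquad\sum_iy_ie^{y_i/2}\le3n. \tag{12}$$

**Step 2: Underestimation at one scale.** Suppose that $\mathcal E$ holds, $b/2<L_n\le b$ and $L_n-G_n\ge\varepsilon$. By (12),
$$3nb/8\le M\le nb,\qquad M\ge S_n+3n\varepsilon/4 .$$
Jensen's inequality with weights $y_i/M$ gives $\sum_iy_i^2/M\le2\log(3n/M)\le2\Lambda$.

Take $k=\lfloor n\varepsilon/(4\Lambda)\rfloor$. By (10), the ratio in (7) is at least
$$\prod_{j=0}^{k-1}\frac{M-2j\Lambda}{S_n+j+1}.$$
Every factor exceeds one, because $2j\Lambda+j+1\le\frac52\Lambda k\le\frac58n\varepsilon$. Use $\log(a/a')\ge(a-a')/a$ and $\sum_{j<k}(2j\Lambda+j+1)\le\frac54\Lambda k^2$. The logarithm of the product is then at least
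$$\frac{\frac34n\varepsilon k-\frac54\Lambda k^2}{nb}\ge\frac{7k\varepsilon}{16b}\ge\frac{7n\varepsilon^2}{64w(b)}-\frac7{16}.$$
Markov's inequality and (7) yield
$$\Pr(\mathcal E,\ b/2<L_n\le b,\ L_n-G_n\ge\varepsilon)\le2e^{-n\varepsilon^2/(10w(b))}. \tag{13}$$
If $k=0$, the right side exceeds one and (13) is trivial.

**Step 3: Overestimation at one scale.** Put $L_t^*=\max\{L_t,b/2\}$. We show that
$$\Pr\bigl(G_n\ge(1+\varepsilon/b)L_n^*\bigr)\le2e^{-n\varepsilon^2/(48w(b))}. \tag{14}$$
Now take $k=\lfloor n\varepsilon/(16\Lambda)\rfloor$. Again we may assume $k\ge1$. Set
$$t=n-k\ge\frac{31n}{32},\qquad\beta=\frac{2k}b,\qquad\theta=\frac\beta t\le\frac{4\varepsilon}{31\Lambda b}<\frac18 .$$
Since $(L_t^*/L_n^*)^k\le e^{\beta(L_t-L_n)}$, inequality (8) with $F=(L_n^*)^{-k}$ and Lemma 3 give
$$\mathbb E\prod_{j=0}^{k-1}\frac{(S_n-j)_+}{nL_n^*}\le\mathbb E\,\frac{k!\,\sigma_k(A_te^{\beta A_t})}{(L_t^*)^k}. \tag{15}$$

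Write $\lambda_i=\lambda_i(A_t)$ and $z_i=\lambda_i(e^{\theta(t\lambda_i-2\Lambda)}-1)_+$, so that $\lambda_ie^{\beta\lambda_i}\le e^{2\Lambda\theta}(\lambda_i+z_i)$. By (11) with $M'=L_t^*$, the right side of (15) is at most
$$e^{2\Lambda\theta k}\,\mathbb E\prod_i(1+\beta z_i).$$
For $x\ge0$ we have $e^{\theta x}-1\le\theta xe^{x/8}\le\theta e^{x/2}$. Therefore
$$\beta z_i\le\theta^2e^{-\Lambda}\,t\lambda_ie^{t\lambda_i/2}\le p'(e^{t\lambda_i}-1),\qquad p':=\theta^2b/8 .$$
By (4), $\mathbb E\prod_i(1+\beta z_i)\le e^{2tp'}=e^{\theta k/2}$. So (15) is at most $e^{9\Lambda\theta k/4}\le e^{9k\varepsilon/(31b)}$.

On the event in (14), each factor on the left of (15) is at least
$$1+\frac\varepsilon b-\frac{2k}{nb}\ge1+\frac{15\varepsilon}{16b}.$$
Since $\frac{15}{16}\log2-\frac9{31}>\frac13$, Markov's inequality bounds the probability of that event by $e^{-k\varepsilon/(3b)}$. This implies (14).

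**Step 4: Sum over scales.** Use the scales $b_i=2^{-i}b$ that are at least $\varepsilon$. On $(0,1]$ the function $w$ is increasing and satisfies $w(b/2)\le\frac23w(b)$. Write the bound to be proved as $6e^{-x}$. We may assume $x\ge\log6$, and then
$$\sum_{i\ge0}e^{-(3/2)^ix}\le\frac{e^{-x}}{1-e^{-x/2}}\le2e^{-x}.$$

The event in (5) forces $L_n\ge\varepsilon$. Summing (13) over the scales and adding $\Pr(\mathcal E^c)\le e^{-x}$ proves (5).

For (6), the part where $b_i/2<L_n\le b_i$ lies in the event of (14) at scale $b_i$. The part where $L_n\le\varepsilon$ lies in that event at scale $\varepsilon$. The total is at most $4e^{-x}+2e^{-x}$. □

### 4.5 Threshold Corollary

**Corollary 2** (Self-calibrated versus a priori thresholds).

*(i) If the test rows have law $\mu$, Algorithm 1 raises an alarm with probability at most $\alpha$.*

*(ii) Let $m=n$ and $n^{-1/2}\ll\Delta_n\ll n^{-1/2}\log n$. There are laws $\mu_n$ on unit vectors, and unit vectors $\mathbf e_0$ orthogonal to their supports, with the following property. Under the drift*
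$$\widehat h=\sqrt{1-\Delta_n}\,h+\sqrt{\Delta_n}\,\mathbf e_0,$$
*Algorithm 1 at any fixed level has power tending to one. For every deterministic sequence $\tau_n$, even one chosen with knowledge of $\mu_n$, the power of the rule $\mathrm{NVL}/m>\tau_n$ is at most its false-alarm probability plus $o(1)$.*

*Proof.* For (i), apply (5) with $b=1$, and Hoeffding's inequality conditionally on $H_n$. Each fails with probability at most $\alpha/2$.

For (ii), take Lemma 2 with $\varepsilon=n^{-1/2}$ and $\gamma=\frac12$, and add an unused coordinate $\mathbf e_0$. Let $Z$ be the score $\mathrm{NVL}/m$ without drift. On the same test inputs, the score with drift is $Z+\Delta_n(1-Z)$.

We have $Z=L_n+O_P(n^{-1/2})$. By Lemma 2, $Z\to0$ in probability and $8\sqrt n\,(Z-\mathbb EL_n)/\log n$ converges in law to a standard normal. Hence
$$\sup_\tau\Pr(\tau-\Delta_n<Z\le\tau)\to0,$$
which proves the claim about deterministic thresholds.

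By Theorem 4, $Z-G_n=O_P(n^{-1/2})$. The drifted score therefore exceeds $G_n$ by $(1+o_P(1))\Delta_n\gg n^{-1/2}$, and Algorithm 1 raises an alarm with probability tending to one. □

## 5 Discussion

**What non-orthogonality changes.** The worst cases compare as follows.

| | Orthonormal activations | Arbitrary bounded activations |
|---|---|---|
| $\operatorname{Var}L_n$ | $\Theta(1/n)$ | $\sim\log^2n/(16n)$ |
| $\mathbb E(G_n-L_n)^2$ | $\sim v_*/n$ | $\sim v_*/n$ |

For the extremal laws, the statistic $G_n$, which uses no knowledge of $\mu$, predicts the leak better than the exact mean $\mathbb EL_n$ does, by an unbounded factor.

**A role for the left null space.** By Lemma 1, rows that take part in a linear dependence contribute nothing to $G_n$. If every row of $U_0$ is nonzero, then $G_n=0$, and (5) turns this observation into a confidence bound on the leak into the right null space.

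**Nyström approximation.** Take a positive semidefinite $N\times N$ matrix with diagonal at most one, and sample $n$ columns uniformly with replacement. Representing it as a Gram matrix shows that the Nyström trace error is $NL_n$. The statistic $G_n$ depends only on the sampled $n\times n$ block. Theorem 4 therefore gives a confidence interval for the trace error from that block alone, with no coherence assumption.

## 6 Conclusion

The leak of an unchanged model into its empirical null space concentrates in every dimension, with worst-case standard deviation asymptotic to $\log n/(4\sqrt n)$. The matrix that defines the null space also measures this leak, as accurately in the worst case as Good–Turing measures missing mass.

**Open problems.** (1) **Truncated kernels:** which results survive when small singular values are treated as zero? (2) **Dependent tokens:** what is the sharp dependence on prompt length when each prompt contributes many rows? (3) **Tail constants:** the constants in Theorem 4 are not optimised; is the worst-case moderate-deviation exponent of $G_n-L_n$ equal to $n\varepsilon^2/(2v_*)$?

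## A Proofs of Auxiliary Results

### A.1 Proof of Lemma 2 (Extremal Laws)

*Proof.* Set
$$K=\Bigl\lceil\frac n{2(1-\gamma)\log(1/\varepsilon)}\Bigr\rceil,\qquad q=\frac1{2K},\qquad\nu=K\Bigl(1-\frac1K\Bigr)^{n/2},$$
$$D=\Bigl\lfloor\frac{n-\nu}2\Bigr\rfloor,\qquad c=\nu+D-\frac n2 .$$
Since $\log(1/\varepsilon)\le\frac12\log n$, we have $nq=(1-\gamma)\log(1/\varepsilon)+o(1)$ and $q\nu\sim\frac12\varepsilon^{1-\gamma}$. It follows that
$$\sqrt n\ll\nu\ll K\ll n,\qquad D\sim n/2,\qquad c=\nu/2+O(1).$$

**(a) The law.** Work in $\mathbb R^K\oplus\mathbb R^D$ and fix $0<\eta<1$. Each row has one of two types, with equal probability:

- Type I: $(\mathbf e_J,0)$, with $J$ uniform on $\{1,\dots,K\}$.
- Type II: $(\eta X,\sqrt{1-\eta^2}\,Y)$, with $X,Y$ independent and uniform on the two unit spheres.

Then
$$\Sigma=\frac{1+\eta^2}{2K}I_K\oplus\frac{1-\eta^2}{2D}I_D .$$
Let $B$ count the rows of type II, and put $T=B-n/2$. Let $N$ count the coordinates of $\mathbb R^K$ not chosen by any row of type I.

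**(b) The limit $\eta\to0$.** Fix $n$, and let $\eta\to0$ along a sequence, using the same underlying random variables. The kernel of $H_n$ consists of the pairs $(v,v')$, with $v$ supported on the $N$ unseen coordinates, that are orthogonal to all rows of type II. Restricted to these $N+D$ coordinates, such rows are independent and avoid any fixed hyperplane almost surely. The kernel therefore has dimension $(N+D-B)_+$.

If $B\ge D$, the vectors $Y$ span $\mathbb R^D$. Kernel vectors then satisfy $\|v'\|=O(\eta)\|v\|$, so $L_n\to q(N+D-B)_+$.

If $B<D$, the vectors $Y$ are linearly independent. The constraints have full rank at $\eta=0$, so the kernel projector is continuous there. Thus $L_n\to qN+(D-B)/(2D)$.

Call the almost sure limit $L^0$.

**(c) Linearisation.** For large $n$ we have $D\ge K$, and so
$$|L^0/q-(N+D-B)|\le(D-B)_++(B-D-N)_+ .$$
Also $N+D-B=c-T+(N-\nu)$ and $D-B\le-T-\nu/2$. Hence, for large $n$, the variable $W^0:=L^0/q-(c-T)$ satisfies
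$$|W^0|\le2|N-\nu|+(|T|-\nu/3)_+ . \tag{16}$$

**(d) The unseen coordinates.** Given $T$, the variable $N$ counts the empty cells when $n/2-T$ balls are thrown into $K$ cells. The indicators of emptiness are pairwise negatively correlated, so $\operatorname{Var}(N\mid T)\le K=o(n)$.

The conditional mean is $f(T)$, where $f(x)=\nu(1-1/K)^{-x}$. We have $0\le f'\le2f/K$, with $f\le K$ on $(-\infty,n/2]$ and $f\le e^2\nu$ on $(-\infty,K]$. Therefore
$$|f(T)-\nu|\le2e^2\frac\nu K|T|+2|T|\mathbf 1\{|T|>K\}.$$
With (16), this gives $\mathbb E[(W^0)^2\mid T]=o(n+T^2)$ uniformly on $|T|\le\nu/3$. It also gives $\mathbb E(W^0)^2=o(n)$, because
$$\mathbb E\bigl[T^2\mathbf 1\{|T|>\nu/3\}\bigr]\le9\,\mathbb ET^4/\nu^2=o(n).$$

**(e) Choice of $\eta$.** The variable $T$ takes finitely many values, and $0\le L_n\le1$. By bounded convergence we can choose $\eta=\eta_n>0$ so that $\mathbb E[(L_n-L^0)^2\mid T]\le q^2$ for every value of $T$. Then $W=W^0+(L_n-L^0)/q$ has the stated properties. □

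### A.2 Proof of Lemma 5 (Symmetric Polynomials)

*Proof.* **(a) Lower bound.** Fix $j\ge1$, and let $c_i$ be $\sigma_{j-1}$ of $y$ with coordinate $i$ deleted. Then
$$\sum_iy_ic_i=j\sigma_j(y),\qquad(j+1)\sigma_{j+1}(y)=M\sigma_j(y)-\sum_iy_i^2c_i .$$
The sequences $(y_i)$ and $(c_i)$ are oppositely ordered. Chebyshev's sum inequality with weights $y_i/M$ gives
$$\sum_iy_i^2c_i\le\frac{\sum_iy_i^2}M\sum_iy_ic_i\le aj\,\sigma_j(y).$$
Thus $(j+1)\sigma_{j+1}(y)\ge(M-ja)_+\sigma_j(y)$. Iterating from $\sigma_1(y)=M$ proves (10).

**(b) Upper bound.** Coefficientwise in $x$, we have $1+x(y_i+z_i)\le(1+xy_i)(1+xz_i)$. Also $\sigma_j(y)\le(M')^j/j!$. Therefore
$$k!\,\sigma_k(y+z)\le\sum_{j=0}^k\frac{k!}{(k-j)!}(M')^{k-j}\sigma_j(z)\le(M')^k\sum_{j\ge0}\Bigl(\frac k{M'}\Bigr)^j\sigma_j(z),$$
which is (11). □

## References

[1] A. Pandey. Zero-Direction Probing: a linear-algebraic framework for deep analysis of large-language-model drift. arXiv:2508.06776, 2025.

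[2] I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika* 40, 1953.

[3] D. McAllester and R. Schapire. On the convergence rate of Good–Turing estimators. *COLT*, 2000.

[4] D. McAllester and L. Ortiz. Concentration inequalities for the missing mass and for histogram rule error. *JMLR* 4, 2003.

[5] A. Ben-Hamou, S. Boucheron and M. Ohannessian. Concentration inequalities in the infinite urn scheme for occupancy counts and the missing mass, with applications. *Bernoulli* 23, 2017.

[6] N. Rajaraman, A. Thangaraj and A. T. Suresh. Minimax risk for missing mass estimation. *ISIT*, 2017. arXiv:1705.05006.

[7] J. Acharya, Y. Bao, Y. Kang and Z. Sun. Improved bounds for minimax risk of estimating missing mass. *ISIT*, 2018.

[8] A. Maurer. Concentration of the missing mass in metric spaces. arXiv:2206.02012, 2022.

[9] S. Chatterjee, P. Diaconis and S. Holmes. Estimating the size of a set using cascading exclusion. arXiv:2508.05901, 2025.

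[10] A. Rudi, G. Canas and L. Rosasco. On the sample complexity of subspace learning. *NeurIPS*, 2013. arXiv:1408.5032.

[11] S. Hayakawa, H. Oberhauser and T. Lyons. Sampling-based Nyström approximation and kernel quadrature. *ICML*, 2023.

[12] M. Dereziński, F. Liang, Z. Liao and M. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. *NeurIPS*, 2020.

[13] E. Epperly and J. Tropp. Efficient error and variance estimation for randomized matrix computations. *SIAM J. Sci. Comput.* 46, 2024.

[14] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR* 2, 2002.

[15] B. Avelin and L. Viitasaari. Concentration inequalities for leave-one-out cross validation. arXiv:2211.02478, 2022.

[16] J. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* 16, 2011.

[17] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

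[18] A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing* 2, 2006.

[19] J. W. Moon and L. Moser. On a problem of Turán. *Publ. Math. Inst. Hungar. Acad. Sci.* 7, 1962.
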